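# The exact momentum threshold of proximal and level algorithms without null steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouorou's fast proximal cutting plane, level and doubly stabilized algorithms move the stability center after every oracle call, using Nesterov's and Güler's momentum terms. For constant coefficients $\alpha,\beta\in[0,1)$, we show that each of them has a complexity bound independent of the dimension if and only if $3\alpha+\beta+\alpha\beta\le1$. In this region, boundary included, the level algorithm needs $O(\varepsilon^{-2})$ oracle calls. The other two need $\Theta(\varepsilon^{-3})$ calls in the worst case, for every fixed proximity parameter. Outside the region, and for the original coefficients, all three may need exponentially many calls to reach a fixed accuracy.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $f^*$ be its minimum on a nonempty compact convex set $S$. The problem is *of class $(L,D)$* if the subgradients of $f$ on $S$ have norm at most $L$ and $S$ has diameter at most $D$. An oracle returns $f(y^i)$ and $g^i\in\partial f(y^i)$ at test points $y^i\in S$. The calls at $y^0,\dots,y^k$ provide a model and two bounds,
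$$
\check f_k(x)=\max_{i\le k}\{f(y^i)+\langle g^i,x-y^i\rangle\},\qquad f^k_{\rm low}=\min_S\check f_k,\qquad f^k_{\rm best}=\min_{i\le k}f(y^i).
$$
The gap $\Delta_k=f^k_{\rm best}-f^k_{\rm low}$ is nonincreasing, and $f^k_{\rm best}-f^*\le\Delta_k\le LD$. Given $\kappa\in(0,1)$, put
$$
l_k=f^k_{\rm best}-\kappa\Delta_k,\qquad S_k=\{x\in S:\ \check f_k(x)\le l_k\}.
$$

Ouorou [17] proposed three algorithms without null steps: the fast proximal cutting plane algorithm (FPCPA), the fast level algorithm (FLA) and, following [16], the fast doubly stabilized algorithm (FDSA). We consider them with the full bundle, the above lower bound and a fixed proximity parameter $\mu>0$.

**Algorithm 1.**

0. Take $x^0=y^0\in S$ and $k=0$.
1. Call the oracle at $y^k$.
2. Let $y^{k+1}$ minimize
   - $\check f_k(x)+\frac\mu2\|x-x^k\|^2$ over $S$ (FPCPA),
   - $\|x-x^k\|^2$ over $S_k$ (FLA),
   - $\check f_k(x)+\frac\mu2\|x-x^k\|^2$ over $S_k$ (FDSA).
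3. Put $x^{k+1}=y^{k+1}+\alpha_k(y^{k+1}-y^k)+\beta_k(y^{k+1}-x^k)$.
4. Increase $k$ by one and return to Step 1.

The coefficients in [17] are those of Nesterov and Güler [6]. With $\lambda_0=1$ and $\lambda_{k+1}=(1+\sqrt{1+4\lambda_k^2})/2$, they are
$$
\alpha_k=\frac{\lambda_k-1}{\lambda_{k+1}},\qquad\text{and either}\quad\beta_k\equiv0\quad\text{or}\quad\beta_k=\frac{\lambda_k}{\lambda_{k+1}}.\tag{1}
$$
The estimates obtained there have the form $f(y^k)-f^*\le O(k^{-2})+\vartheta_k$, where
$$
\vartheta_k=\lambda_{k-1}^{-2}\sum_{i<k}\lambda_i^2\varepsilon_i,\qquad\varepsilon_i=f(y^{i+1})-\check f_i(y^{i+1}).\tag{2}
$$
Since no test controls the errors $\varepsilon_i$, these estimates do not bound the number of oracle calls. We ask how much momentum is compatible with such a bound, independent of $n$.

Much is known when null steps are allowed. The classical proximal bundle algorithm with fixed $\mu$ needs $O(\varepsilon^{-3})$ calls [7], with leading term $\mu L^2D^4/\varepsilon^3$ [4, 11]. Other null step tests give $O(\varepsilon^{-2})$ [10, 11], and the accelerated methods of [8, 12] work in stages governed by a gap test. When the proximal center moves at every step, rates are available for smooth $f$ [15, 18], or for a proximity parameter that grows as in the subgradient method [2]. For nonsmooth $f$ and fixed $\mu$, we know of no published dimension-free estimate for FPCPA, even without momentum. FLA without momentum is the level method, which needs $O(L^2D^2/\varepsilon^2)$ calls [9].

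In this paper we settle the question for constant coefficients $\alpha,\beta\in[0,1)$ and for (1). Let
$$
\theta=1-3\alpha-\beta-\alpha\beta .
$$
If $\theta\ge0$, FLA keeps the complexity of the level method (Theorem 1), and the worst-case complexity of FPCPA is of exact order
$$
\mathcal N(\varepsilon)=\frac{\mu D^2}{\varepsilon}+\frac{L^4D^2}{\mu\varepsilon^3}.
$$
The same order holds for FDSA when $\varepsilon$ is small (Theorems 2 and 3). If $\theta<0$, or if (1) is used, each algorithm may spend a number of steps exponential in $n$ without reaching a fixed accuracy (Theorem 4).

For $\beta=0$ the threshold is $\alpha=1/3$. This constant is familiar from the sufficient condition $\alpha<1/3$ of Alvarez and Attouch [1] for the inertial proximal method with a monotone operator. Exact proximal steps on a fixed convex function need no such restriction [3, 6]. It becomes necessary here because the model changes from step to step.

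Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the momentum coefficients and on $\kappa$. For FPCPA, which does not use $\kappa$, one may take $\kappa=1/2$.

## 2. Fast level algorithm

**Theorem 1.** *Let $\alpha_k=\alpha$ and $\beta_k=\beta$ be constants in $[0,1)$ with $\theta\ge0$. On any problem of class $(L,D)$, FLA has $\Delta_k>\varepsilon$ for at most $CL^2D^2/\varepsilon^2$ indices $k$.*

The proof follows two lemmas that hold for all three algorithms. Define the *steps* $v^k=y^{k+1}-y^k$ and the *residuals* $p^k=x^k-y^{k+1}$. Steps 0 and 3 of Algorithm 1 amount to
$$
p^0=-v^0,\qquad p^{k+1}=\alpha_kv^k-\beta_kp^k-v^{k+1}.\tag{3}
$$
For constant coefficients, let $w^{-2}=w^{-1}=0$ and $w^k=v^k-\beta w^{k-1}$. By induction,
$$
p^k=\alpha w^{k-1}-w^k,\qquad\|w^k\|\le(1-\beta)^{-1}\max_{i\le k}\|v^i\|.\tag{4}
$$
Both lemmas concern the second differences $d^k=v^k-v^{k-1}$, where $y^{-1}=y^0$ and $v^{-1}=0$.

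**Lemma 1.** *Under the assumptions of Theorem 1, there are constants $c_0,C_0>0$, depending only on $\alpha,\beta$, such that for all $z\in S$ and $0\le i\le j$,*
$$
\sum_{k=i}^j\left(\langle p^k,y^{k+1}-z\rangle+c_0\|d^k\|^2\right)\le C_0D^2 .
$$

*Proof.* After a translation, $z=0$. Let $u^k=(y^k+\beta w^{k-1})/(1+\beta)$, so that $u^{k+1}-u^k=w^k$ and $y^{k+1}=u^{k+1}+\beta u^k$. By (4),
$$
-\langle p^k,y^{k+1}\rangle=(1-\alpha)\langle w^k,y^{k+1}\rangle+\alpha\left(\langle w^k,y^{k+1}\rangle-\langle w^{k-1},y^k\rangle\right)-\alpha\langle w^{k-1},v^k\rangle .
$$
In the first and last terms we substitute
$$
\begin{aligned}
\langle w^k,y^{k+1}\rangle&=\tfrac{1+\beta}2\left(\|u^{k+1}\|^2-\|u^k\|^2\right)+\tfrac{1-\beta}2\|w^k\|^2,\\
\langle w^{k-1},v^k\rangle&=\tfrac12\|w^k\|^2+(\tfrac12+\beta)\|w^{k-1}\|^2-\tfrac12\|w^k-w^{k-1}\|^2 .
\end{aligned}
$$
This gives
$$
\langle p^k,y^{k+1}\rangle+\tfrac\theta2\|w^k\|^2+\tfrac\alpha2\|w^k-w^{k-1}\|^2=E_k-E_{k+1},\tag{5}
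$$
where
$$
E_k=\tfrac{(1-\alpha)(1+\beta)}2\|u^k\|^2+\alpha\langle w^{k-1},y^k\rangle+\alpha(\tfrac12+\beta)\|w^{k-1}\|^2 .
$$
Since $\|y^k\|\le D$ and $\|w^k\|\le D/(1-\beta)$, we have $|E_k|\le CD^2$.

Let $W=\sum_{k=i}^j\|w^k-w^{k-1}\|^2$. As $d^k=(w^k-w^{k-1})+\beta(w^{k-1}-w^{k-2})$, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ yields
$$
W\le4\sum_{k=i}^j\|w^k\|^2+CD^2,\qquad\sum_{k=i}^j\|d^k\|^2\le4W+CD^2 .
$$
Summing (5) proves the lemma with $c_0=(\theta+4\alpha)/32=(1+\alpha)(1-\beta)/32$. ∎

**Lemma 2.** *On a problem of class $(L,D)$, for $0\le i\le j$,*
$$
\sum_{k=i}^j\left(f(y^k)-\check f_k(y^{k+1})\right)\le LD+L\sum_{k=i}^j\|d^k\| .
$$

*Proof.* Evaluating the cut at $y^k$ at the next and at the previous test point gives
$$
f(y^k)-\check f_k(y^{k+1})\le-\langle g^k,v^k\rangle,\qquad f(y^k)-f(y^{k-1})\le\langle g^k,v^{k-1}\rangle .
$$
The right-hand sides add up to at most $L\|d^k\|$. Sum over $k$ and use $f(y^{i-1})-f(y^j)\le LD$. ∎

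*Proof of Theorem 1.* We group the steps as in [9]. For $\delta>0$, the set $K_\delta=\{k:\ \delta<\Delta_k\le\delta/\kappa\}$ is an interval of integers, empty unless $\delta<LD$. Consider a block $i,\dots,j$ of $T$ consecutive indices in $K_\delta$, and let $z$ minimize $\check f_j$ on $S$. For $k$ in the block,
$$
\check f_k(z)\le f^j_{\rm low}=f^j_{\rm best}-\Delta_j\le f^k_{\rm best}-\kappa\Delta_k=l_k.\tag{6}
$$
Thus $z\in S_k$. Since $y^{k+1}$ is the projection of $x^k$ on $S_k$, we have $\langle p^k,y^{k+1}-z\rangle\ge0$, and Lemma 1 gives $\sum_{k=i}^j\|d^k\|^2\le C_0D^2/c_0$.

On the other hand, $f(y^k)-\check f_k(y^{k+1})\ge f^k_{\rm best}-l_k>\kappa\delta$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$
T\kappa\delta\le LD+LD\sqrt{TC_0/c_0}.
$$
Hence $|K_\delta|\le CL^2D^2/\delta^2$. It remains to sum over $\delta=\varepsilon\kappa^{-s}$, $s=0,1,\dots$ ∎

**Remark 1.** For $\beta=0$, identity (5) underlies the Lyapunov argument of [1], and second differences also occur in the estimates of [13]. When $\theta=0$, (5) no longer controls the steps themselves. Lemma 2 shows that controlling the second differences suffices, which is why the order of complexity is unchanged on the boundary. This order is optimal for first-order methods in high dimension [14, Section 3.2].

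## 3. Fast proximal cutting plane and doubly stabilized algorithms

**Theorem 2.** *Under the assumptions of Theorem 1, and for every $\mu>0$, FPCPA and FDSA have $\Delta_k>\varepsilon$ for at most $C\mathcal N(\varepsilon)$ indices $k$.*

*Proof.* We show that every long enough block in $K_\delta$ raises the lower bound by a definite amount. Take $i,j,T,z$ as in the previous proof. By (6), $z$ is feasible for all subproblems of the block, so their optimality conditions give
$$
\check f_k(y^{k+1})\le\check f_k(z)+\mu\langle p^k,y^{k+1}-z\rangle\le f^j_{\rm low}+\mu\langle p^k,y^{k+1}-z\rangle .
$$
Let $a$ and $d^2$ be the averages of $\check f_k(y^{k+1})$ and $\|d^k\|^2$ over the block, with $d\ge0$. By Lemma 1,
$$
a+c_0\mu d^2\le f^j_{\rm low}+C_0\mu D^2/T.\tag{7}
$$
We have two lower bounds on $a$. Lemma 2 gives $a\ge f^j_{\rm best}-LD/T-Ld$, and the monotonicity of the models gives $a\ge f^i_{\rm low}$. Inserting each in (7), we obtain
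$$
\delta<Ld+\frac{LD+C_0\mu D^2}T,\qquad\Delta_i-\Delta_j\ge f^j_{\rm low}-f^i_{\rm low}\ge c_0\mu d^2-\frac{C_0\mu D^2}T .
$$
Choose the block length
$$
T=\left\lceil\frac{2(LD+C_0\mu D^2)}\delta+\frac{8C_0L^2D^2}{c_0\delta^2}\right\rceil .
$$
The first inequality implies $d\ge\delta/(2L)$. The second then implies $\Delta_i-\Delta_j\ge c_0\mu\delta^2/(8L^2)$. Therefore $K_\delta$ contains at most $8L^2/(c_0\kappa\mu\delta)$ disjoint blocks of this length. Using $\delta<LD$, we get
$$
|K_\delta|\le T\left(1+\frac{8L^2}{c_0\kappa\mu\delta}\right)\le C\,\frac{\mu D^2}\delta\left(1+\frac{L^2}{\mu\delta}\right)^2\le2C\mathcal N(\delta).
$$
Summing over $\delta=\varepsilon\kappa^{-s}$ ends the proof. ∎

The estimate cannot be improved.

**Theorem 3.** *Let $\alpha_k=\alpha$ and $\beta_k=\beta$ be constants in $[0,1)$. For all $L,D,\mu>0$ and $0<\varepsilon\le cLD$, there are a problem of class $(L,D)$ and a starting point for which FPCPA has $f^k_{\rm best}-f^*>\varepsilon$ for at least $c\mathcal N(\varepsilon)$ indices $k$. The same holds for FDSA if in addition $\mu\varepsilon\le cL^2$.*

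As in the counterexamples for the heavy-ball method in [5], we prescribe the iterates first and find a function afterwards. The difficulty here is that the algorithm remembers all its cuts.

Call *path* any sequence $y^0,y^1,\dots$, with residuals defined by (3). The residuals depend linearly on the path. Given a path $y^0,\dots,y^{N+1}$ in a set $S\subset\mathbb R^n_+$, call *markers* any vectors $b^0,\dots,b^N\in\mathbb R^n_+$ with $\langle b^k,y^{k+1}\rangle=0$. For $m_k\in\mathbb R$, $t_k>0$ and $\tau_k\ge0$, define
$$
a_k(x)=m_k+t_k\langle p^k,x-y^{k+1}\rangle+\tau_k\langle b^k,x\rangle,\qquad f=\max_{0\le k\le N}a_k.\tag{8}
$$
The marker term serves to make $f(y^k)$ large. In the $k$th subproblem it is absorbed by the constraint $x\ge0$.

**Lemma 3.** *Assume that, for $0\le j,k\le N$,*

- (i) *$a_k(y^j)<a_j(y^j)$ if $k\ne j$;*
- (ii) *$a_k(y^{j+1})\le m_j$ if $k<j$.*

*Put $l_j=(1-\kappa)\min_{k\le j}a_k(y^k)+\kappa\min_S\max_{k\le j}a_k$. Starting from $y^0$, the path is generated*

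- *by FPCPA, if $t_j=\mu$ for all $j$;*
- *by FDSA, if $t_j=\mu$ and $m_j\le l_j$ for all $j$;*
- *by FLA, if $m_j=l_j$ for all $j$.*

*Proof.* Suppose that $y^0,\dots,y^j$ have been generated, so that $x^j=y^{j+1}+p^j$ by (3). By (i), $f=a_k$ near $y^k$. Hence $\check f_j=\max_{k\le j}a_k$, and $l_j$ is the level used by the algorithm. By (ii), $\check f_j(y^{j+1})=m_j$. For $x\in S$,
$$
\check f_j(x)\ge a_j(x)\ge\check f_j(y^{j+1})+t_j\langle x^j-y^{j+1},x-y^{j+1}\rangle .
$$
In each of the three cases, $y^{j+1}$ is feasible in Step 2 and this inequality shows that it is optimal. ∎

It suffices to build examples for $\mu=1$. Indeed, the substitution
$$
(S,f,y^0)\ \mapsto\ (sS,\ \mu s^2f(\cdot/s),\ sy^0),\qquad s>0,\tag{9}
$$
turns a run with parameter $1$ into a run with parameter $\mu$. It multiplies distances by $s$, subgradients by $\mu s$ and function values by $\mu s^2$.

*Proof of Theorem 3.* Fix integers $T\ge4$ and $F\ge1$, and let $N=FT$. Let $e_0,e_1,\dots$ and $b^0,b^1,\dots$ be distinct coordinate vectors, of which finitely many will be used. With $\eta=\sqrt{(1-\beta)/2}$, put
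$$
u^k=\sum_{i=k}^{k+T-1}(e_i+e_{i+1}),\qquad u^{-1}=u^0,\qquad\bar y^k=u^k+\beta u^{k-1},\qquad y^k=\bar y^k+\eta b^k .
$$
By (4), the path $\bar y$ has steps $\bar v^k=w^k+\beta w^{k-1}$ and residuals $\bar p^k=\alpha w^{k-1}-w^k$, where $w^{-1}=0$ and
$$
w^k=e_{k+T}+e_{k+T+1}-e_k-e_{k+1},\qquad k\ge0 .
$$
For $k\ge0$, the product $\langle w^k,w^{k+m}\rangle$ equals $4$ if $m=0$, $2$ if $m=1$, and $0$ if $2\le m\le T-2$. Consequently $\langle\bar p^k,\bar v^{k+1}\rangle\le-2$, and $\langle\bar p^k,\bar v^{k+m}\rangle\le0$ for $2\le m\le T-3$. Moreover $\|\bar p^k\|_1\le8$, and the coordinates of $\bar y^j$ lie in $[0,4]$.

Again by (4), the residuals of the path $\{\eta b^k\}$ have norm at most $2\sqrt2\,\eta/(1-\beta)$. They contribute at most $2$ in absolute value to each of the products below. Hence
$$
\begin{aligned}
\langle p^k,y^{j+1}-y^{k+1}\rangle&\le0&&\text{for }k<j\le k+T-3,\\
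|\langle p^k,x-y^{k+1}\rangle|&\le34&&\text{for }x\in\{0,y^0,\dots,y^{N+1}\}.
\end{aligned}\tag{10}
$$

The path lies in $S=\{x\in[0,4]^n:\ \|x\|\le5\sqrt T\}$. In (8), take
$$
t_k=1,\qquad m_k=\frac{68k}T,\qquad\tau_k=\frac{140F}{(1-\kappa)\eta}.
$$
If $j\le k+T-3$, condition (ii) follows from the first line of (10). Otherwise $m_j-m_k\ge34$, and it follows from the second line. The second line also gives
$$
a_j(y^j)\ge\frac{140F}{1-\kappa}-34\ge106F,\qquad a_k(y^j)\le102F\quad(k\ne j),\qquad f(0)\le102F .
$$
Thus (i) holds. Since $\|p^0\|_1\le6$, we have $\min_Sa_0\ge-24$, and so $l_j\ge140F-34>m_j$.

By Lemma 3, FPCPA and FDSA with $\mu=1$ follow the path, and $f^N_{\rm best}-f^*\ge4F$. The problem is of class $(AF,A\sqrt T)$ for some $A\ge10$ that depends only on $\beta$ and $\kappa$.

Now choose
$$
s=\frac{A\varepsilon}L,\qquad F=\left\lfloor\frac{L^2}{A^2\mu\varepsilon}\right\rfloor,\qquad T=\left\lfloor\frac{L^2D^2}{A^4\varepsilon^2}\right\rfloor .
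$$
We have $T\ge4$ when $\varepsilon\le LD/(2A^2)$. If $F\ge1$, (9) gives a problem of class $(L,D)$ with $f^N_{\rm best}-f^*\ge2\varepsilon$, and
$$
N\ge\frac{L^4D^2}{4A^6\mu\varepsilon^3}\ge c\mathcal N(\varepsilon).
$$

If $F=0$, then $\mathcal N(\varepsilon)\le(1+A^4)\mu D^2/\varepsilon$. In this case apply FPCPA to $f(x)=2\varepsilon x/D$ on $[0,D]$, from $y^0=D$. Until the point $0$ is reached, $p^k=2\varepsilon/(\mu D)$, and (3) gives $0<-v^k\le4\varepsilon/((1-\alpha)\mu D)$. Hence $f(y^k)>\varepsilon$ for all $k<(1-\alpha)\mu D^2/(8\varepsilon)$. ∎

We add three comments.

1. The case $\alpha=\beta=0$ shows that the proximal bundle algorithm with the full bundle keeps its $O(\varepsilon^{-3})$ guarantee when the descent test is deleted.
2. The role of $\mu$ is reversed. The leading term is $L^4D^2/(\mu\varepsilon^3)$ without the test, against $\mu L^2D^4/\varepsilon^3$ in the estimates of [4, 11]. The two agree for $\mu=L/D$.
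3. The minimum of $\mathcal N(\varepsilon)$ over $\mu$ is $2L^2D^2/\varepsilon^2$. By Theorem 3, FPCPA attains this order only if $\mu$ is of order $L^2/\varepsilon$.

## 4. Momentum beyond the threshold

**Theorem 4.** *Assume that the coefficients are constants in $[0,1)$ with $\theta<0$, or that they are given by (1). Let $L,D,\mu>0$ and $n\ge C$. For each of the three algorithms, there are a problem of class $(L,D)$ in $\mathbb R^n$ and a starting point such that, for all $k\le\exp(cn)$,*
$$
f^k_{\rm best}-f^*\ge\begin{cases}cLD&\text{for FLA},\\ c\min\{\mu D^2,\ L^2/\mu\}&\text{for FPCPA and FDSA}.\end{cases}
$$
*The set $S$ is the intersection of $\mathbb R^n_+$ with a ball. The function $f$ is piecewise affine and is differentiable at all these test points.*

We need a long bounded path that remains, after each step $k$, in the half-space $\langle p^k,x-y^{k+1}\rangle\le0$. The next lemma provides it.

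**Lemma 4.** *For coefficients as in Theorem 4, there are $B\ge2$ and $k_0\ge1$ with the following property. For each $\rho\in(0,1/2]$ there is $c_\rho>0$ such that, for all large $n$, the orthant $\mathbb R^n_+$ contains a path $y^0,\dots,y^{N+1}$ with $N\ge\exp(c_\rho n)$, unit markers $b^0,\dots,b^N$, and a unit vector $e$ orthogonal to the markers. They satisfy $\|y^j\|,\|p^k\|\le B$ and:*

- (a) *If $j\ge k+2$, then $\langle p^k,y^j-y^{k+1}\rangle\le-1$ and $\langle b^k,y^j\rangle\le\rho$.*
- (b) *We have $\langle b^k,y^k\rangle\ge2$, and $\langle b^k,y^j\rangle\le3/2$ for $j\ne k$. If $k\ge1$, then $\langle b^k,y^0\rangle=0$.*
- (c) *If $k<k_0$, then $\langle p^k,e\rangle\le-1$. If $k\ge k_0$, then $\langle p^k,e\rangle=0$ and $\langle p^k,x-y^{k+1}\rangle\le-1$ for $x\in\{0,y^0\}$.*

*Proof.* The coefficients lie in $[0,1)$ and converge to a pair $(\alpha,\beta)$ with $\theta<0$. For (1), this pair is $(1,0)$ or $(1,1)$. We also have
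$$
|\alpha-\alpha_k|+|\beta-\beta_k|\le4(1-\beta_k),\qquad\sum_{k\ge j}\prod_{i=j}^k\alpha_i<\infty\quad\text{for all }j.\tag{11}
$$
This is clear for constant coefficients. For (1), the first relation follows from $1/2\le\lambda_{k+1}-\lambda_k\le1$, and the second by iterating $\lambda_i=1+\alpha_i\lambda_{i+1}$.

We first build an infinite path of finitely supported vectors, with orthonormal coordinate vectors $e$, $e_i$, $b_i$ ($i\ge0$). It has three orthogonal components. We then map it into $\mathbb R^n$.

*Step 1: bounded residuals.* Suppose that a path satisfies $y^k=u^k+\beta u^{k-1}$ for $k\ge1$, with $\sup_k\|u^k\|_1<\infty$. Put $w^k=u^{k+1}-u^k$ and $p^k_\infty=\alpha w^{k-1}-w^k$. For $k\ge1$, the sequence $p^k_\infty$ satisfies the recursion in (3) with the limit coefficients. Hence $r^k=p^k-p^k_\infty$ satisfies
$$
r^{k+1}=-\beta_kr^k+\xi^k,\qquad\xi^k=(\alpha_k-\alpha)v^k+(\beta-\beta_k)p^k_\infty.\tag{12}
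$$
We have $\|\xi^k\|_1\to0$. By (11), $\|\xi^k\|_1$ is also at most a constant times $1-\beta_k$. Therefore $\|r^k\|_1$ and $\|p^k\|_1$ are bounded.

*Step 2: a traveling wave.* Since $\theta<0$, there is an integer $J\ge2$ with $-\theta J>3\alpha$. Let
$$
u^k=\sum_{i=1}^{2J-1}\min\{i,2J-i\}\,e_{k+i},\qquad\bar y^0=0,\qquad\bar y^k=u^k+\beta u^{k-1}\quad(k\ge1).
$$
Here $w^k=\sum_{i=J+1}^{2J}e_{k+i}-\sum_{i=1}^Je_{k+i}$, so
$$
\chi_m:=\langle w^k,w^{k+m}\rangle=\begin{cases}2J-3m,&0\le m\le J,\\ m-2J,&J\le m\le2J,\\0,&m\ge2J.\end{cases}
$$
For $k,m\ge1$, the number $\sigma_m=-\langle p^k_\infty,\bar y^{k+m+1}-\bar y^{k+m}\rangle$ equals
$$
\sigma_m=(1-\alpha)(1+\beta)\chi_m+\beta(\chi_{m-1}-\chi_m)+\alpha(\chi_m-\chi_{m+1}).
$$
This sequence is positive at $m=1$, nonincreasing for $1\le m\le J$, and nonpositive for $m>J$. Its partial sums therefore first increase and then do not increase. As $\sum_{m\ge1}\chi_m=-J$, their limit is
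$$
-(1-\alpha)(1+\beta)J+2\beta J+\alpha(2J-3)=-\theta J-3\alpha>0 .
$$
So all partial sums are at least $2\sigma$ for some $\sigma>0$. In other words, $\langle p^k_\infty,x-\bar y^{k+1}\rangle\le-2\sigma$ for $x=\bar y^j$, $j\ge k+2$. This also holds for $x=0$, because $\bar y^j$ is orthogonal to $p^k_\infty$ for large $j$.

The vectors $x-\bar y^{k+1}$ just considered are uniformly bounded and involve only the $e_i$ with $i>k$. In (12), $\xi^s$ involves only the $e_i$ with $i\le s+2J$. For large $k$, the coordinates of $r^k$ with $i>k$ thus have total absolute value at most $\sum_{k-2J<s<k}\|\xi^s\|_1$, which tends to $0$. Hence there is $k_0\ge1$ such that the residuals $\bar p^k$ of $\bar y$ satisfy
$$
\langle\bar p^k,x-\bar y^{k+1}\rangle\le-\sigma\qquad\text{for }k\ge k_0,\quad x\in\{0\}\cup\{\bar y^j:\ j\ge k+2\}.\tag{13}
$$
We take $k_0$ so large that also $\alpha_{k_0-1}+\beta_{k_0-1}>0$.

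*Step 3: the markers.* Let $\hat y^0=2b_0$ and $\hat y^k=2b_k+b_{k+1}+b_{k+3}$ for $k\ge1$. Step 1 applies to this path. If $\beta<1$, take $u^0=0$ and $u^k=\hat y^k-\beta u^{k-1}$. If $\beta=1$, take $u^k=2b_{k+1}-b_{k+2}+b_{k+3}$.

*Step 4: the first $k_0$ steps.* Let $h_k$ be the scalar path with $h_0=0$ whose residuals are $-1$ for $k<k_0$ and $0$ afterwards. By (3), its steps $\nu_k$ satisfy $\nu_k\ge1$ for $k<k_0$, $\nu_{k_0}>0$, and $\nu_{k+1}=\alpha_k\nu_k$ for $k\ge k_0$. So $h_k$ is nondecreasing, and it is bounded by (11). Put
$$
y^k=M\bar y^k+\hat y^k+M'h_ke .
$$
For $k\ge k_0$, the last component contributes nothing to $\langle p^k,x-y^{k+1}\rangle$. By (13), we can fix $M$ so large that the products of this form in (a) and (c) are at most $-2$ for $k\ge k_0$.

For $k<k_0$ and $j\ge k+2$, the last component contributes at most $-M'^2\nu_{k+1}$ to $\langle p^k,y^j-y^{k+1}\rangle$, while the other contributions are bounded. We fix $M'\ge1$ so that these products are at most $-2$ as well.

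With markers $b_k$, the infinite path now satisfies (a)–(c) with room to spare: the products just discussed are at most $-2$, and $\langle b_k,y^j\rangle$ is $0$ for $j>k$ and at most $1$ for $j<k$. Let $B\ge2$ bound all $\|y^k\|_1$ and $\|p^k\|_1$. Neither $B$ nor $k_0$ depends on $\rho$.

*Step 5: reduction of the dimension.* Let $\rho'=\rho/B^2$, $q=\lceil2/\rho'\rceil$ and $\ell=\lfloor(n-2)/(6q)\rfloor$. By Hoeffding's inequality, two independent uniform words of length $\ell$ over $q$ letters agree in more than $\rho'\ell$ positions with probability at most $\exp(-\ell\rho'^2/2)$. By the union bound, there are $Q=\lfloor\exp(\ell\rho'^2/4)\rfloor$ words that pairwise agree in at most $\rho'\ell$ positions. Their normalized incidence vectors $\zeta_0,\dots,\zeta_{Q-1}\in\mathbb R_+^{q\ell}$ are unit vectors with pairwise products at most $\rho'$.

Take $N=Q-2J-1$, so that $y^0,\dots,y^{N+1}$ involve only indices $i<Q$. In $\mathbb R^n$, reserve two single coordinates and six disjoint groups of $q\ell$ coordinates, numbered $0$ to $5$. Define a linear map $\Phi$ by sending

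- $e$ and $b_0$ to the two single coordinate vectors,
- $e_i$ to $\zeta_i$ placed in group $5$,
- $b_i$, for $i\ge1$, to $\zeta_i$ placed in group $i\bmod5$.

This map preserves nonnegativity and (3), and
$$
\|\Phi x\|\le\|x\|_1,\qquad|\langle\Phi x,\Phi x'\rangle-\langle x,x'\rangle|\le\rho'\|x\|_1\|x'\|_1 .
$$
So the products $\langle p^k,x-y^{k+1}\rangle$ change by at most $2\rho\le1$. The products $\langle b_k,y^j\rangle$ increase by an amount in $[0,\rho]$. Products with $e$ or with $y^0=2b_0$ do not change. Finally, $\Phi b_k$ and $\Phi y^{k+1}$ have disjoint supports, because none of $k+1,k+2,k+4$ is congruent to $k$ modulo $5$. The vectors $\Phi y^k$, $b^k=\Phi b_k$ and $\Phi e$ have the required properties. ∎

*Proof of Theorem 4.* With $B$ from Lemma 4, define
$$
t=\frac\kappa{4B^2},\qquad R=B^2+\frac1t,\qquad G=\frac{2BR}{1-\kappa},\qquad\tau=7G,\qquad\rho=\frac t\tau .
$$
Apply the lemma with this $\rho$, and let $S=\{x\in\mathbb R^n_+:\ \|x\|\le R\}$. Then
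$$
|\langle p^k,x-y^{k+1}\rangle|\le(1-\kappa)G\qquad\text{for }x\in S.\tag{14}
$$
We shall use (8) with
$$
0\le m_0\le m_1\le\dots\le m_N\le G,\qquad t\le t_k\le1,\qquad0\le\tau_k\le\tau .
$$
For any such choice and $k<j$, (a) gives $a_k(y^{j+1})\le m_k-t+\tau\rho\le m_j$. This is condition (ii) of Lemma 3. Whenever $\tau_j=\tau$, (b) and (14) give condition (i) at $y^j$, since
$$
a_j(y^j)\ge2\tau-G=13G,\qquad a_k(y^j)\le2G+\tfrac32\tau=\tfrac{25}2G\quad(k\ne j).\tag{15}
$$

*FPCPA and FDSA with $\mu=1$.* Take $m_k=0$, $t_k=1$ and $\tau_k=\tau$ for all $k$. By (14) and (15), $l_j\ge(1-\kappa)(13-\kappa)G>m_j$. Both algorithms follow the path, by Lemma 3. As $f(0)\le G$, we have $f^N_{\rm best}-f^*\ge12G\ge1$.

*FLA.* Take $t_k=t$ for $k<k_0$ and $t_k=1$ for $k\ge k_0$. Take $\tau_k=\tau$ for $k\ge1$. It remains to choose $\tau_0$ and the $m_k$ so that $m_k=l_k$. Write $a_k=m_k+\hat a_k$ and $z=Re\in S$. By (b) and (c),
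$$
\hat a_k(z)\le-1\quad(k\ge0),\qquad\hat a_k(y^0)\le\kappa/2\quad(k\ge1).\tag{16}
$$
The second inequality also holds for $k=0$ when $\tau_0=0$. Thus the continuous function
$$
\tau_0\mapsto(1-\kappa)\hat a_0(y^0)+\kappa\min_S\hat a_0
$$
is negative at $0$. Since $p^0=y^0-y^1$, we have $\hat a_0(y^0)\ge2\tau_0$, while $\min_S\hat a_0\ge-(1-\kappa)G$ by (14). So this function has a zero, which we take as $\tau_0$. The number $\varphi=\hat a_0(y^0)$ then satisfies $2\tau_0\le\varphi\le G$.

Put $m_0=0$ and define $m_1,m_2,\dots$ successively by
$$
m_j=(1-\kappa)\varphi+\kappa\min_S\max_{k\le j}(m_k+\hat a_k).\tag{17}
$$
The right-hand side is a contraction in $m_j$, so the solution exists and is unique. Equation (17) also holds for $j=0$, and comparing consecutive equations gives $m_j\ge m_{j-1}$. Evaluation at $z$ now yields $m_j\le(1-\kappa)\varphi+\kappa(m_j-1)$. Hence
$$
0\le m_j\le\varphi-\kappa\le G .
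$$
By (16), $a_k(y^0)\le\varphi-\kappa/2<a_0(y^0)$ for $k\ge1$, which is (i) at $y^0$. By (15), $y^0$ is the best test point, so (17) says that $m_j=l_j$. FLA therefore follows the path. Moreover $f(z)\le m_N-1\le\varphi-1$, so again $f^N_{\rm best}-f^*\ge1$.

Both problems are of class $(2\tau,2R)$. Apply (9) with $s=\min\{D/(2R),\ L/(2\mu\tau)\}$. The new problem is of class $(L,D)$, and its error after $N$ steps is at least $\mu s^2\ge c\min\{\mu D^2,L^2/\mu\}$. FLA does not depend on $\mu$, so in its case we may use $\mu=L/D$ in (9). ∎

**Remark 2.** Theorem 4 is consistent with the estimates of [17]. Before rescaling, the examples have $\varepsilon_i\ge12G$ for $i<N$. Since $(i+2)/2\le\lambda_i\le i+1$, (2) gives $\vartheta_k\ge Gk$ for $1\le k\le N$. The accumulated errors thus admit no bound independent of the dimension.

**Remark 3.** In [17], FDSA is also run with a rule that decreases $\mu$ when the level constraint has a positive multiplier. That constraint is inactive in our examples for FDSA, so Theorems 3 and 4 cover this rule too.

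## 5. Concluding remarks

With the full bundle, null steps are not needed for a dimension-free complexity bound, but their absence limits constant momentum to the region $3\alpha+\beta+\alpha\beta\le1$. The transition is abrupt. With $\beta=0$, the level algorithm has optimal order at $\alpha=1/3$ and is exponentially slow in the worst case for every $\alpha\in(1/3,1)$. On a linear function, momentum multiplies the limiting step by $(1+\beta)/(1-\alpha)$, and this factor is at most $2$ throughout the region.

Two questions remain open. Our lower bounds use active nonnegativity constraints, and we do not know whether the region is larger when the constraints are never active. Our upper bounds use increasing models, and it would be useful to know which rules for compressing the bundle preserve them.
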